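# Multipliers for Nonnegative Best Interpolation of Analytic Marginals

Claude

*Autonomous unpublished manuscript*

We study the minimization problem

$$\min\{\|x-z\|_p : x\ge 0,\ Ax=d\},\qquad 1<p<\infty,$$

where $x$ may be vector-valued and $A$ prescribes weighted marginals of $x$ under finitely many real analytic submersions $\pi_i$ with connected fibres. No Slater condition is assumed. We prove that the Micchelli–Smith–Swetits–Ward formula, with a multiplier $\sum a_i\,f_i\circ\pi_i$ and measurable $f_i$, holds for all weights $a_i$, all $z$ and all feasible $d$ if and only if every subfamily of the maps is tame. This means that almost every ergodic component of the relation generated by its fibres is a single orbit. The same condition is necessary and sufficient for all these spaces of multipliers to be closed in measure. It holds if the submersions are semialgebraic, and it holds near almost every point for arbitrary analytic maps. For quotients of a connected Lie group by closed connected subgroups, it holds exactly when every subfamily generates a closed subgroup.

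## 1. INTRODUCTION

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, $1<p<\infty$, $q:=p/(p-1)$, and $C$ the cone of nonnegative functions in $L_p(\Omega)$. Given a continuous linear map $A$ on $L_p(\Omega)$, $z\in L_p(\Omega)$ and $d\in AC$, we want to represent the solution $x_0$ of

$$\min\{\|x-z\|_p : x\in K:=C\cap A^{-1}d\}. \tag{1.1}$$

When $A$ has finite rank and $z=0$, it is shown in [M85] that

$$x_0=h_+^{1/(p-1)}\chi_{\Omega_0},\qquad h\in\operatorname{ran}A^*, \tag{1.2}$$

for a suitable $\Omega_0\subset\Omega$. Zhao [Z93] asked whether this persists for infinite rank, and proved it under the Slater condition $d\in\operatorname{int}AC$ in a data space of second category. Without that condition he restricts $A$ to the closed span of $K$. The multiplier is then a functional on a space defined by the feasible set, and is no longer expressed through the constraints.

The basic data of infinite rank are marginals. Given measurable maps $\pi_i$ on $\Omega$ and weights $a_i\in L_q(\Omega)$, let

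$$Ax:=\big((\pi_i)_*(a_i x\,\mu)\big)_{i=1}^N. \tag{1.3}$$

This covers X-ray projections and conditional moments, and constant maps give the setting of [M85]. The Slater condition typically fails for (1.3). The natural multipliers are the *linear superpositions* [V67]

$$V(a):=\Big\{\sum_{i=1}^N a_i\,(f_i\circ\pi_i) : f_i \text{ real-valued and measurable}\Big\}. \tag{1.4}$$

With $\psi(t):=|t|^{1/(p-1)}\operatorname{sgn}t$, the analogue of (1.2) is

$$x_0=\big(z+\psi(h)\big)_+\,\chi_{\Omega_0},\qquad h\in V(a), \tag{1.5}$$

where $\Omega_0$ is the largest support of an element of $K$. Duality produces $h$ only as an almost everywhere limit of superpositions. The difficulty, familiar from the entropy problem of [C75], is to decide whether such a limit is again a superposition.

The closedness theorems in measure known to us concern the coordinates of a product space. Sums of functions of the coordinates are treated in [B92, R93, R97, F97], the positive results being obtained for measures dominated by a product. They are applied in [N24] to prove (1.5) for two marginals and $p=2$. The weights arising from martingale constraints are treated in [N22] for two real variables, and for more variables when the measure is equivalent to a product. For sums of ridge functions, [P79, B84] study closedness in $L_p$, which depends on the boundary of the domain and can fail.

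In this article we settle the question for real analytic submersions $\pi_1,\dots,\pi_N$ with connected fibres on a connected manifold $M$. We take $\Omega=M\times\{1,\dots,m\}$, so that $x$ has $m$ components. The *orbit* of a point under a subfamily of the maps consists of the points reached from it by finitely many moves inside their fibres. The subfamily is *tame* if almost every ergodic component is carried by one orbit. Theorem 5.1 states that the following are equivalent:

(i) every subfamily is tame;

(ii) $V(a)$ is closed in measure for all $m$ and all measurable weights;

(iii) (1.5) holds for all $m$, all weights in $L_q$, all $z$ and all feasible $d$.

The fibres need not be transversal, and their tangent fields need not commute. No regularity is asked of the weights or the data, so arbitrary measurable subdomains are included. The $f_i$ need not be integrable (Example 3). The necessity of (i) uses $m\le N-1$, hence only scalar functions when $N=2$.

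Section 2 prepares some facts about conditional expectations. Section 3 is the core of the proof and gives a closedness theorem for measurable maps. We delete a small set so that the superposition operator has closed range in $L_2$, and then remove the deletion by an algebraic limit. Section 4 shows that tameness is sufficient and necessary for analytic maps. Section 5 returns to (1.1).

We use the following conventions. All spaces are real, measure spaces are standard, and relations between sets or functions hold modulo null sets. $L_0$ is the space of finite measurable functions, with convergence in measure for a probability equivalent to $\mu$. We write $\chi_F$ for the characteristic function of $F$ and $F^c$ for its complement. A Markov operator and its kernel are denoted by the same symbol.

## 2. PRELIMINARIES ON CONDITIONAL EXPECTATIONS

In Sections 2 and 3, $\mu$ is a probability measure. Let $L$ be a finite partially ordered set in which any two elements have a greatest lower bound $\alpha\wedge\beta$, and let $0$ be its least element. Let $(\mathcal F_\alpha)_{\alpha\in L}$ be an increasing family of complete sub-$\sigma$-algebras, with $\mathcal F_0$ trivial. Denote the conditional expectations by $E_\alpha$ and the conditional measures by $\mu_\alpha^\omega$, and put

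$$[F]_\alpha:=\{E_\alpha\chi_F>0\}.$$

We call the family *smoothing* if, for some $k$ and all $\alpha,\beta$,

$$(E_\alpha E_\beta)^k(\omega,\cdot)\ll\mu^\omega_{\alpha\wedge\beta}\quad\text{for a.e. }\omega. \tag{2.1}$$

We call it *uniformly smoothing* if, for some $k$, all $\alpha,\beta$ and all $\varepsilon>0$, there are $r<\infty$ and a positive operator $Y$ on $L_2$ such that

$$(E_\alpha E_\beta)^k\le rE_{\alpha\wedge\beta}+Y,\qquad \|Y\|\le\varepsilon. \tag{2.2}$$

The normalized restriction of $\mu$ to a set $\Omega'$ has the conditional expectations $E'_\alpha f=E_\alpha(f\chi_{\Omega'})/E_\alpha\chi_{\Omega'}$. Hence (2.1) is inherited by restrictions.

**LEMMA 2.1.** *A smoothing family is uniformly smoothing on sets of measure arbitrarily close to $1$.*

*Proof.* Let $\kappa$ be the density in (2.1), and let $Y_r$ be the operator with density $(\kappa-r)_+$. Both $Y_r1$ and $Y_r^*1$ tend to $0$ a.e. as $r\to\infty$. By Egorov's theorem this is uniform, for all pairs $\alpha,\beta$, on a set $G$ of measure close to $1$. Schur's test gives $\|\chi_GY_r\chi_G\|\to0$.

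Fix a small $c>0$. Starting with $F=G$, run through $L$ cyclically, each time removing from $F$ the points where $E_\alpha\chi_F<c$. For fixed $\alpha$, the sets $\{0<E_\alpha\chi_F<c\}$ met at successive visits are disjoint. So the total loss is at most $c|L|$, and the limit set $\Omega'$ satisfies $E_\alpha\chi_{\Omega'}\ge c$ on $\Omega'$.

For $f\ge0$ supported in $\Omega'$ we have $E_\alpha f\le E'_\alpha f\le c^{-1}E_\alpha f$ on $\Omega'$. Therefore

$$(E'_\alpha E'_\beta)^k\le c^{-2k}\big(rE'_{\alpha\wedge\beta}+\chi_{\Omega'}Y_r\chi_{\Omega'}\big).\qquad ■$$

For fixed $\gamma$, write $\mu=\int\mu_y\,dy$ for the disintegration over $\mathcal F_\gamma$. We identify sets in $\mathcal F_\gamma$ with sets of *fibres* $y$. Let $\mathcal B_\gamma$ be the algebra of bounded operators on $L_2$ commuting with $L_\infty(\mathcal F_\gamma)$. These are the direct integrals of bounded measurable fields $S(y)$, and their spectral projections can be computed fibrewise [D81].

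Let $\mathcal D_\gamma$ consist of the operators $S$ such that $|Sf|\le c\,E_\gamma|f|$ for some $c$ and all $f$, and let $\mathcal K_\gamma$ be its norm closure. Such an $S$ belongs to $\mathcal B_\gamma$, and its adjoint satisfies the same bound. Its fibres have kernels bounded by $c$, hence Hilbert–Schmidt norm at most $c$. For $X\in\mathcal B_\gamma$ we have $E_\gamma|Xf|^2\le\|X\|^2E_\gamma|f|^2$. Consequently $\mathcal K_\gamma$ is a closed self-adjoint algebra with $\mathcal K_\gamma\mathcal B_\gamma\mathcal K_\gamma\subset\mathcal K_\gamma$.

**LEMMA 2.2.** *Suppose the family is uniformly smoothing, and let $\gamma=\alpha\wedge\beta$.*

(a) $\mathcal K_\alpha\mathcal K_\beta\subset\mathcal K_\gamma$.

(b) *There is a function $\rho$, with $\rho(t)\to0$ as $t\to0$, such that $\|E_\alpha\chi_B\|_2^2\le\rho(t)\mu(B)$ whenever $B\in\mathcal F_\beta$ and $E_\gamma\chi_B\le t$.*

*Proof.* Let $X\in\mathcal D_\alpha\mathcal D_\beta$, so that $X\in\mathcal B_\gamma$. The modulus of $(X^*X)^k$ is at most a fixed multiple of

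$$(E_\beta E_\alpha)^kE_\beta\le rE_\gamma+YE_\beta.$$

An operator whose modulus is at most $P_1+P_2$, with $P_j$ positive, is a sum of operators with moduli at most $P_1$ and $P_2$ (Riesz decomposition [A85]). Thus $(X^*X)^k\in\mathcal K_\gamma$, and likewise $(XX^*)^k\in\mathcal K_\gamma$. With $u_j(t):=\min(1,jt)$, both $u_j(X^*X)$ and $u_j(XX^*)$ lie in $\mathcal K_\gamma$. So does the norm limit $X=\lim u_j(XX^*)Xu_j(X^*X)$. This proves (a).

In particular, $E_\alpha E_\beta$ is within $\varepsilon$ of an element of $\mathcal D_\gamma$. Hence $\|E_\alpha\chi_B\|_2\le(c(\varepsilon)\sqrt t+\varepsilon)\sqrt{\mu(B)}$, which gives (b). ■

For $0<\delta<1$, call $F$ *$\delta$-thick* if

$$E_\alpha\chi_{F^c}\le\delta\quad\text{on }F,\qquad\forall\alpha\in L. \tag{2.3}$$

The inequality then holds on $[F]_\alpha$. Taking $\alpha=0$ shows that $\mu(F^c)\le\delta$ unless $F$ is null. Countable unions of $\delta$-thick sets are $\delta$-thick, and intersecting two sets adds their constants. Let $F_\delta(B)$ be the largest $\delta$-thick set disjoint from $B$. It decreases as $B$ increases.

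**LEMMA 2.3.** *If the family is uniformly smoothing, there is $c_\delta<\infty$ such that $\mu(F_\delta(B)^c)\le c_\delta\,\mu(B)$ for all $B$.*

*Proof.* Put $\ell:=|L|$. Choose $0<t_\gamma\le\delta$, from the top of $L$ downward, so that

$$\ell^2t_\gamma+\ell^3\rho(t_\gamma)\le t_\beta^2/2\qquad\text{whenever }\beta>\gamma. \tag{2.4}$$

Define $D_0:=B$ and

$$A_\alpha^j:=\{E_\alpha\chi_{D_j}>t_\alpha\},\qquad B_\alpha^j:=A_\alpha^j\setminus\bigcup_{\gamma<\alpha}A_\gamma^j,\qquad D_{j+1}:=D_j\cup\bigcup_\alpha B_\alpha^j.$$

Note that $\bigcup_\alpha B^j_\alpha=\bigcup_\alpha A^j_\alpha$. So the complement of $\bigcup_jD_j$ is $\delta$-thick, and it suffices to estimate the measure of $B_\alpha:=\bigcup_jB_\alpha^j$.

For $\gamma<\beta$, put $B_{\beta\gamma}:=\bigcup_j(B_\beta^j\setminus A_\gamma^{j+1})\in\mathcal F_\beta$. In each fibre of $\gamma$, this set lies in the union of those $D_j$ whose conditional measure is at most $t_\gamma$. Thus $E_\gamma\chi_{B_{\beta\gamma}}\le t_\gamma$.

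Let $\omega\in B_\alpha$, and let $j$ be least with $\omega\in B_\alpha^j$. Then $\omega$ lies in no $A_\gamma^j$ with $\gamma<\alpha$, and in no $B_\beta^i$ with $\beta\le\alpha$, $i<j$. Writing $\beta\parallel\alpha$ for incomparability, we obtain at $\omega$

$$t_\alpha<E_\alpha\chi_{D_j}\le E_\alpha\chi_B+\sum_{\beta>\alpha}E_\alpha\chi_{B_\beta}+\sum_{\beta\parallel\alpha}E_\alpha\chi_{B_{\beta,\alpha\wedge\beta}}.$$

One term on the right exceeds $t_\alpha/\ell$. By Chebyshev's inequality and Lemma 2.2(b),

$$\mu(B_\alpha)\le\frac{\ell}{t_\alpha}\Big(\mu(B)+\sum_{\beta>\alpha}\mu(B_\beta)\Big)+\frac{\ell^2}{t_\alpha^2}\sum_{\beta\parallel\alpha}\rho(t_{\alpha\wedge\beta})\mu(B_\beta).$$

For $\Theta:=\max_\alpha t_\alpha^2\mu(B_\alpha)$, this and (2.4) give $\Theta\le\ell\mu(B)+\Theta/2$. ■

## 3. CLOSEDNESS OF SPACES OF SUPERPOSITIONS

**THEOREM 3.1.** *Suppose $(\mathcal F_\alpha)$ is smoothing. For any $\alpha_1,\dots,\alpha_N\in L$ and $a_1,\dots,a_N\in L_0$, the space*

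$$\Big\{\sum_i a_if_i : f_i\in L_0(\mathcal F_{\alpha_i})\Big\}$$

*is closed in $L_0$.*

The proof needs several preliminary results. Through Corollary 3.1, assume that the family is uniformly smoothing and that $\sum a_i^2\le1$. Put

$$H_\gamma:=\{f=(f_i): f_i\in L_2(\mathcal F_{\alpha_i}),\ f_i=0\text{ unless }\alpha_i\ge\gamma\},$$

$$Rf:=\sum_i a_if_i,\qquad R_F:=\chi_FR.$$

Then $\|R\|\le1$. Let $J_\gamma$ be the orthogonal projection of $L_2^N$ onto $H_\gamma$, and set $T_\gamma:=J_\gamma R^*RJ_\gamma$ and $Z_\gamma:=H_\gamma\cap\ker R$. These objects decompose over the fibres of $\gamma$.

**LEMMA 3.1.** *Suppose (2.3) holds for all $\alpha\ge\gamma$. If $f\in H_\gamma$ and each $f_i$ vanishes off $[F]_{\alpha_i}$, then*

$$\|Rf\|^2\le\|R_Ff\|^2+\delta\|f\|^2. \tag{3.1}$$

*This applies to every $f\in H_\gamma$ orthogonal to $H_\gamma\cap\ker R_F$. The same statements hold in almost every fibre of $\gamma$.*

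*Proof.* We have $\int_{F^c}|Rf|^2\le\sum_i\int f_i^2E_{\alpha_i}\chi_{F^c}\le\delta\|f\|^2$. Elements whose components vanish on the sets $[F]_{\alpha_i}$ belong to $\ker R_F$, which gives the second assertion. ■

In particular, if $R$ has closed range on $H_\gamma$, so does $R_F$ for every $\delta$-thick $F$, provided $\delta$ is small enough.

The next proof adapts the graded algebras of $N$-body spectral theory [A96].

**PROPOSITION 3.1.** *Suppose $R$ has closed range on $H_\beta$ for all $\beta>\gamma$. Then there are $c>0$ and an integer $D\ge1$ with the following properties.*

(a) *The spectral subspace $W(y)$ of $T_\gamma(y)$ for $(0,c]$ has dimension at most $D$ for a.e. $y$.*

(b) *There are $e_1,\dots,e_D\in Z_\gamma$ such that every element of $Z_\gamma$ lies in $\sum_j u_je_j+\sum_{\beta>\gamma}Z_\beta$ for some $u_j\in L_2(\mathcal F_\gamma)$.*

*Proof.* Consider the families $(X_\beta)_{\beta\in L}$ of operators on $L_2^N$ of the form

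$$X_\beta=\sum_{\alpha\ge\beta}X^{(\alpha)},$$

where $X^{(\alpha)}=J_\alpha X^{(\alpha)}J_\alpha$ has entries in $\mathcal K_\alpha$. By Lemma 2.2(a) they form an algebra under termwise multiplication. By Möbius inversion, $X^{(\gamma)}$ equals $X_\gamma$ plus a fixed linear combination of the $X_\beta$ with $\beta>\gamma$. So the algebra is norm closed.

It contains $(J_\beta)$. It also contains $(T_\beta)$, because $E_{\alpha_i}a_ia_jE_{\alpha_j}\in\mathcal K_{\alpha_i\wedge\alpha_j}$. Hence it contains $(\varphi(T_\beta))$ for every continuous $\varphi$, where $\varphi(T_\beta)$ is formed on $H_\beta$ and extended by zero.

Choose $c$ so that no $T_\beta$ with $\beta>\gamma$ has spectrum in $(0,2c)$, and take $\varphi(t):=(1-t/(2c))_+$. For $\beta>\gamma$, $\varphi(T_\beta)$ is the projection onto $Z_\beta\subset Z_\gamma$. Thus

$$\varphi(T_\gamma)=P+S,$$

where $P$ is a linear combination of these projections and $S$ is self-adjoint with entries in $\mathcal K_\gamma$. Approximate $S$ within $1/4$ by an operator with entries in $\mathcal D_\gamma$. Its Hilbert–Schmidt bound gives $D$ such that, for a.e. $y$, any subspace on which $\|S(y)f\|\ge\|f\|/2$ has dimension at most $D$. Since $P(y)$ vanishes on $W(y)$, (a) follows.

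On $Z_\gamma$ we have $S=I-P$. Let $Z'$ be the spectral subspace of $S|_{Z_\gamma}$ for $|t|>1/2$. Its fibres have dimension at most $D$. Let $e_1,\dots,e_D$ be a measurable orthonormal frame for them, completed by zeros. On $Z_\gamma\ominus Z'$ the operator $P$ is invertible, so this space lies in $\sum_{\beta>\gamma}Z_\beta$. ■

By (a), $R$ has closed range in almost every fibre of $\gamma$, but the bounds need not be uniform. We cannot simply discard the bad fibres. Restoring thickness afterwards removes parts of the good ones and may destroy their bounds. We therefore first make the fibres stable under small deletions, by an increment argument in the spirit of the strong regularity lemma [A00].

**PROPOSITION 3.2.** *Under the hypothesis of Proposition 3.1, for every $\delta\in(0,1)$ there is a $\delta$-thick set $F$ of positive measure such that $R_F$ has closed range on $H_\gamma$.*

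*Proof.* Let $\delta_0:=\min(\delta,c/32,1/2)$. Suppose $F$ satisfies (2.3) with $\delta_0$ for $\alpha\ge\gamma$. Let $f\in H_\gamma(y)$ be orthogonal to $Z_\gamma(y)$, with each $f_i$ vanishing off $[F]_{\alpha_i}$. Since $c\operatorname{dist}(f,W(y))^2\le\|Rf\|^2$, (3.1) gives

$$\|R_Ff\|^2\le\delta_0\|f\|^2\ \Longrightarrow\ \operatorname{dist}(f,W(y))\le\|f\|/4. \tag{3.2}$$

*Step 1. Stabilization.* For any set $F$, let $\Phi_F(y)$ be the trace of the product of the projections onto $W(y)$ and onto $H_\gamma(y)\cap\ker R_F(y)$. Then $0\le\Phi_F\le D$, and $\Phi_F$ increases as $F$ decreases. Put

$$\Psi(B):=\int\Phi_{F_{\delta_0/2}(B)}(y)\,dy.$$

Choose constants in the following order:

$$\lambda>(D+1)c_{\delta_0/2},\qquad\delta_1:=\min\Big(\frac{\delta_0}2,\frac1{32\lambda}\Big),\qquad\delta_2:=2^{-D}\delta_1,\qquad0<\varepsilon<\min\Big(1,\frac1{33c_{\delta_2}}\Big).$$

Let $B_0$ maximize $\Psi(B)-\lambda\mu(B)$ to within $\varepsilon$, and put $F_0:=F_{\delta_0/2}(B_0)$. Then $\lambda\mu(B_0)\le D+1$, so $F_0$ has positive measure by Lemma 2.3.

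Let $\mathcal C_\eta$ be the class of sets $F$ that satisfy (2.3) with $\eta$ for $\alpha\ge\gamma$, and satisfy $E_\gamma\chi_{F^c}\le\eta$ on all of $\Omega$. This class is closed under countable unions, decreasing limits, and pasting along countable $\mathcal F_\gamma$-partitions. The intersection of two of its members lies in $\mathcal C_{2\eta}$.

Let $Y_1$ be the essential union of the sets $\{\Phi_{F_0\cap F}-\Phi_{F_0}>1/16\}$ over $F\in\mathcal C_{\delta_1}$. By pasting, $Y_1$ is attained by a single $F$. The set $B':=Y_1\setminus F$ has measure at most $\delta_1\mu(Y_1)$, and $F_{\delta_0/2}(B_0\cup B')\subset F_0\setminus B'$. The choice of $B_0$ now gives

$$(1/16-\lambda\delta_1)\mu(Y_1)\le\varepsilon,\qquad\text{so}\qquad\mu(Y_1)\le32\varepsilon.$$

*Step 2. Estimates in a fibre $y\notin Y_1$.* All sets in this step belong to $\mathcal C_{\delta_1}$. Only countably many will be used at a time, so exceptional null sets of fibres do no harm. Write $R^F$ for $R_{F_0\cap F}$ on $H_\gamma(y)$, $Z^F$ for its null space, $Q^F$ for the orthogonal complement of $Z^F$, and $P^F$ for the projection onto $Q^F$. Define

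$$s_j(F):=\min\Big(\sqrt{\delta_0},\ \inf_{U\subset Q^F,\ \dim U=j}\|R^F|_U\|\Big).$$

By (3.2), the spectral subspace of $(R^F)^*R^F$ on $Q^F$ for $[0,\delta_0]$ has dimension at most $D$. Hence the $s_j(F)$ below $\sqrt{\delta_0}$ are singular values, and

$$s_1(F)>0,\qquad s_{D+1}(F)=\sqrt{\delta_0}. \tag{3.3}$$

Let $F'\subset F$. Since $y\notin Y_1$, the projection $P^F-P^{F'}$ has Hilbert–Schmidt norm at most $1/4$ on $W(y)$. Therefore

$$f\in Q^F,\quad\operatorname{dist}(f,W(y))\le\|f\|/4\ \Longrightarrow\ \|P^{F'}f\|\ge\|f\|/2. \tag{3.4}$$

Together with (3.2) and $R^{F'}P^{F'}=R^{F'}$, this yields

$$s_j(F')\le2s_j(F)\qquad\text{if }F'\subset F. \tag{3.5}$$

Next let $O^F$ be the space of $f\in H_\gamma(y)$ with $f_i=0$ on $[F]_{\alpha_i}$ for all $i$. Suppose $f\in Z^F$ is orthogonal to $Z^\Omega+O^F$. Then $f_i$ vanishes off $[F_0]_{\alpha_i}\cap[F]_{\alpha_i}=[F_0\cap F]_{\alpha_i}$. So (3.2) applies, and (3.4) for the pair $F\subset\Omega$ gives $f=0$. Thus $Z^F=\overline{Z^\Omega+O^F}$. Since $O^{F\cap F'}=O^F+O^{F'}$, we obtain

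$$Z^{F\cap F'}=\overline{Z^F+Z^{F'}}. \tag{3.6}$$

We use this to glue approximate null vectors. We claim that

$$s_{j+1}(F\cap F')\ge\kappa>0\ \Longrightarrow\ s_j(F\cup F')\le\frac{11}{\kappa}\max\big(s_j(F),s_j(F')\big). \tag{3.7}$$

Call the maximum $s$. We may assume $s<\kappa/4$; note also that $\kappa\le1$. Put $G:=F\cap F'$. Let $U,U',U''$ be spanned by the first $j$ singular vectors for $F,F',G$, respectively. For $f\in U$ or $f\in U'$,

$$\|P^Gf\|\ge\|f\|/2,\qquad\operatorname{dist}(P^Gf,U'')\le s\|f\|/\kappa.$$

So orthogonal projection maps both $U$ and $U'$ onto $U''$, with inverses of norm at most $4$. Each $f\in U$ thus determines linearly an $f'\in U'$ with

$$\|f'\|\le4\|f\|,\qquad\|P^G(f-f')\|\le5s\|f\|/\kappa.$$

Applying (3.6) to a basis, we find $k\in Z^F$ and $k'\in Z^{F'}$, linear in $f$, such that $u:=f-k$ satisfies $\|u-f'-k'\|\le6s\|f\|/\kappa$. Then

$$\|R^{F\cup F'}u\|\le\|R^Fu\|+\|R^{F'}u\|\le11s\|f\|/\kappa,$$

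while $\|P^{F\cup F'}u\|\ge\|P^Fu\|=\|f\|$. This proves (3.7).

Finally,

$$G_\nu\uparrow G\ \Longrightarrow\ s_j(G)\le2\sup_\nu s_j(G_\nu). \tag{3.8}$$

Indeed, suppose the supremum $s$ is below $\sqrt{\delta_0}$. Take isometries $X_\nu:\mathbb R^j\to Q^{G_\nu}\subset Q^G$ with $\|R^{G_\nu}X_\nu\|\le s$, and let $X$ be a weak cluster point. Then $\|R^GX\|\le s$. By (3.2) and the finite dimension of $W(y)$, $X$ is bounded below by $3/4$.

*Step 3. A bound uniform over all small deletions.* Define

$$\sigma_j(\eta):=\operatorname*{ess\,inf}_{F\in\mathcal C_\eta}s_j(F),$$

a function of $y\notin Y_1$. We claim that $\sigma_1(\delta_2)>0$ a.e.

The number of $j$ with $\sigma_j(\eta)=0$ is at most $D$ and is nondecreasing in $\eta$. If the claim fails, then on a set of positive measure this number is positive at all the $D+1$ values $\delta_2,2\delta_2,\dots,\delta_1$. It must then agree at two consecutive values. So there are $j\ge1$, $\eta\le\delta_1/2$, $\kappa>0$ and a set $Y$ of positive measure on which

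$$\sigma_j(\eta)=0,\qquad\sigma_{j+1}(2\eta)\ge\kappa.$$

Put $b:=11/\kappa$. By pasting, choose $G_\nu\in\mathcal C_\eta$ with $s_j(G_\nu)\le b^{-2\nu}$ on $Y$. Downward induction on $i$, using (3.7), gives

$$s_j(G_i\cup\dots\cup G_\nu)\le b^{1-2i}.$$

By (3.8) and (3.5), the set $G:=\bigcap_i\bigcup_{\nu\ge i}G_\nu\in\mathcal C_\eta$ satisfies $s_j(G)\le4b^{1-2i}$ on $Y$ for every $i$. This contradicts (3.3).

*Step 4. The final deletion.* Choose $s>0$ so that $Y_2:=Y_1\cup\{\sigma_1(\delta_2)<s\}$ has measure at most $33\varepsilon$. Then $F_1:=F_{\delta_2}(Y_2)$ has positive measure. So $F:=F_0\cap F_1$ is $\delta_0$-thick and has positive measure.

The fibres in $[F_1]_\gamma$ lie outside $Y_2$, and on them $F_1$ agrees with a member of $\mathcal C_{\delta_2}$. There $R_F$ is bounded below by $s$ on the orthogonal complement of its null space. On the other fibres $R_F=0$. Hence its range on $H_\gamma$ is closed. ■

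**COROLLARY 3.1.** *For every $\varepsilon>0$ there is $F$ with $\mu(F^c)<\varepsilon$ such that $R_F$ has closed range on every $H_\gamma$.*

*Proof.* Treat the elements of $L$ one at a time, from the top downward. At each step apply Proposition 3.2 and replace $a_i$ by $a_i\chi_F$. Take $\delta<\varepsilon/|L|$ so small that, by Lemma 3.1, the ranges already closed remain closed. ■

We return to the hypotheses of Theorem 3.1. Let $\mathcal S_\alpha$ be the space of all sequences in $L_0(\mathcal F_\alpha)$. Let $\mathcal N$ be the space of sequences $(g^\nu)$ in $L_0$ with $\sum_\nu|g^\nu|^2<\infty$ a.e.

**PROPOSITION 3.3.** *Suppose $f_i\in\mathcal S_{\alpha_i}$ and $\sum a_if_i\in\mathcal N$. For every $\varepsilon>0$ there are sets $F\subset\Omega'$ with $\mu(F^c)<\varepsilon$, and finitely many $\gamma_j\in L$, $u_j\in\mathcal S_{\gamma_j}$ and $e_{ij}\in L_0(\mathcal F_{\alpha_i})$, such that $e_{ij}=0$ unless $\gamma_j\le\alpha_i$, and*

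$$\sum_i a_ie_{ij}=0\ \text{ on }F,\qquad\chi_{[\Omega']_{\alpha_i}}\Big(f_i-\sum_j e_{ij}u_j\Big)\in\mathcal N. \tag{3.9}$$

*Proof.* Remove a small set so that each $a_i$, each $f_i^\nu$, and $\sum_\nu|\sum_i a_if_i^\nu|^2$ become bounded. By Lemma 2.1, a further small removal leaves a set $\Omega'$ on which the family is uniformly smoothing. Scale the weights and apply Corollary 3.1 on $\Omega'$. We obtain

$$f^\nu=k^\nu+r^\nu,\qquad R_Fk^\nu=0,\qquad\sum_\nu\|r^\nu\|^2<\infty.$$

Repeated use of Proposition 3.1(b) for $R_F$ gives $k^\nu=\sum_j u_j^\nu e_j$. Here the $e_j\in H_{\gamma_j}\cap\ker R_F$ do not depend on $\nu$, and $u_j^\nu$ is $\mathcal F_{\gamma_j}$-measurable. Extend these functions to $\Omega$, keeping their measurability. An $\mathcal F_{\alpha_i}$-set that is null in $\Omega'$ is null in $[\Omega']_{\alpha_i}$, so (3.9) follows. ■

We also need the known self-injectivity of $L_0$.

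**LEMMA 3.2.** *Let $\mathcal R:=L_0(\mathcal F_\alpha)$. An $\mathcal R$-linear map into $\mathcal R$, defined on a submodule of an $\mathcal R$-module, extends to the whole module.*

*Proof.* By Baer's criterion it suffices to treat a map $\varphi$ on an ideal $\mathcal I\subset\mathcal R$. If $g\in\mathcal I$, then $\chi_{\{g\ne0\}}\in\mathcal I$. Choose countably many disjoint sets $B_j$, with $\chi_{B_j}\in\mathcal I$, whose union contains the support of every $g\in\mathcal I$. Then $\varphi$ is multiplication by $\sum_j\varphi(\chi_{B_j})$. ■

*Proof of Theorem 3.1.* We construct $L_0(\mathcal F_\alpha)$-linear maps $\Lambda_\alpha:\mathcal S_\alpha\to L_0(\mathcal F_\alpha)$ that vanish on $\mathcal N\cap\mathcal S_\alpha$ and extend $\Lambda_\gamma$ for $\gamma\le\alpha$. For $\Lambda_0$, take any linear functional on real sequences that vanishes on $\ell_2$ and is $1$ at $(1,1,\dots)$.

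Suppose the maps have been defined on a downward closed set $L'\subset L$. For any finite system of weights, with $\alpha_i\in L'$ and $f_i\in\mathcal S_{\alpha_i}$, we have

$$\sum_i a_if_i\in\mathcal N\ \Longrightarrow\ \sum_i a_i\Lambda_{\alpha_i}f_i=0. \tag{3.10}$$

Indeed, in (3.9) we may omit every $\gamma_j$ that lies below no $\alpha_i$. Applying $\Lambda_{\alpha_i}$ gives $\Lambda_{\alpha_i}f_i=\sum_j e_{ij}\Lambda_{\gamma_j}u_j$ on $F$. So the sum in (3.10) vanishes on $F$, and $\varepsilon$ is arbitrary.

Now let $\beta$ be minimal outside $L'$. For $g\in\mathcal N\cap\mathcal S_\beta$, $b_i\in L_0(\mathcal F_\beta)$, $\gamma_i<\beta$ and $f_i\in\mathcal S_{\gamma_i}$, set

$$\Lambda_\beta\Big(g+\sum_i b_if_i\Big):=\sum_i b_i\Lambda_{\gamma_i}f_i.$$

This is well defined by (3.10), and it extends to $\mathcal S_\beta$ by Lemma 3.2. Thus the construction continues until $L'=L$.

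Finally, let $\sum_i a_if_i^\nu\to h$ in measure. After passing to a subsequence, $\sum_i a_if_i-h\cdot(1,1,\dots)\in\mathcal N$. Regard $-h$ as one more weight, attached to $0\in L$. Then (3.10) gives $h=\sum_i a_i\Lambda_{\alpha_i}f_i$. ■

## 4. ANALYTIC MAPS

Let $M$ be a connected, second countable, real analytic manifold of dimension $n$. In this section $\mu$ is a probability measure equivalent to the volume. Let $\pi_i:M\to X_i$, $i=1,\dots,N$, be surjective analytic submersions with connected fibres. Repetitions are allowed, and $X_i$ may be a point.

For nonempty $I\subset\{1,\dots,N\}$, let $\mathcal F_I$ be the intersection of the completed $\sigma$-algebras generated by the $\pi_i$, $i\in I$. Let $O_I(\omega)$ be the orbit of $\omega$ under these maps. We call $I$ *tame* if

$$\mu_I^\omega\big(O_I(\omega)\big)=1\quad\text{for a.e. }\omega. \tag{4.1}$$

This does not depend on the choice of $\mu$.

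We use Nagano's theorem [N66] in the following form. Each orbit is a connected immersed analytic submanifold. Its tangent space at each point is spanned by the iterated brackets of the local vector fields tangent to the fibres of the $\pi_i$, $i\in I$. In particular, the orbits of maximal dimension foliate an invariant open set of full measure.

Order the nonempty sets $I$ by reverse inclusion, and adjoin a least element carrying the trivial $\sigma$-algebra. Then $I\wedge I'=I\cup I'$.

**PROPOSITION 4.1.** *If every $I$ is tame, then $(\mathcal F_I)$ is smoothing, with $k=n$.*

*Proof.* Choose the kernel $E_i(\omega,\cdot)$ to be equivalent, for every $\omega$, to the volume on the fibre of $\pi_i$ through $\omega$. For a word $w=i_1\cdots i_l$ in the letters of $I$, put $E_w:=E_{i_1}\cdots E_{i_l}$ and

$$P_w(\omega):=\{(\omega_1,\dots,\omega_l):\pi_{i_j}\omega_j=\pi_{i_j}\omega_{j-1}\ \forall j\},\qquad\omega_0:=\omega.$$

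This is a connected analytic manifold, since it is built by successive submersions with connected fibres. The measure $E_w(\omega,\cdot)$ is the image, under the endpoint map into $O:=O_I(\omega)$, of a measure equivalent to the volume on $P_w(\omega)$.

We follow the rank argument of [K74]. Let $r(w)$ be the maximal rank of the endpoint map. Inserting letters does not decrease $r(w)$, because trivial moves are allowed. Near a point of maximal rank, the image is a submanifold of dimension $r(w)$. If $r(w)<\dim O$, Nagano's theorem shows that some $\ker d\pi_i$, $i\in I$, is not everywhere tangent to it. Then $r(wi)>r(w)$.

Call $w$ *complete* if it consists of $n$ blocks, each containing all letters of $I$. For such a word $r(w)=\dim O$. By analyticity the critical set of the endpoint map is null, so

$$E_w(\omega,\cdot)\ll\operatorname{vol}_O. \tag{4.2}$$

Conversely, every point of $O$ is an endpoint for some complete word. By Sard's theorem almost every point is a regular value for all of them. Therefore

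$$\operatorname{vol}_O\ll\sum_{w\text{ complete}}E_w(\omega,\cdot). \tag{4.3}$$

For a.e. $\omega$, the measure $\mu_I^\omega$ is carried by $O$ and is stationary for each $E_i$, $i\in I$. By (4.2) it is absolutely continuous with respect to $\operatorname{vol}_O$. Changing $E_I$ on a null set of starting points, we may thus assume that $E_I(\omega,\cdot)$ is always absolutely continuous with respect to the sum in (4.3).

It follows that $(E_IE_{I'})^n(\omega,\cdot)$ is absolutely continuous with respect to a sum over words complete for $I\cup I'$. By (4.2), it is absolutely continuous with respect to the volume of $O_{I\cup I'}(\omega)$.

Almost every measure $\nu=\mu^\omega_{I\cup I'}$ has a density on its orbit and is stationary for $(E_IE_{I'})^n$. So the zero set of this density is null for $(E_IE_{I'})^n(\omega',\cdot)$, for $\nu$-a.e. $\omega'$. This proves (2.1). Pairs involving the least element satisfy (2.1) trivially. ■

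Property (2.1) persists when the $\sigma$-algebras are pulled back to $M\times\{1,\dots,m\}$. So Theorem 3.1 applies to vector-valued weights.

The converse uses the connection between closedness of coboundaries and asymptotically invariant functions, which is familiar in ergodic theory (cf. [S80]).

**PROPOSITION 4.2.** *Suppose $V(a)$ is closed in $L_0(M\times\{1,\dots,m\})$ for all $m\le N-1$ and all measurable weights. Then every $I$ is tame.*

*Proof.* A singleton is tame. Let $|I|\ge2$ and fix $i_0\in I$. Let $\mathcal X$ be the disjoint union of the $X_i$, $i\in I$, with the average $\nu$ of the laws of the $\pi_i$. Regard a point $(\omega,j)$ of $\Omega:=M\times(I\setminus\{i_0\})$ as an edge with ends

$$b(\omega,j):=\pi_{i_0}\omega,\qquad e(\omega,j):=\pi_j\omega.$$

Each $v\in\mathcal X$ has an orbit, namely the one containing its fibre. The two ends of an edge have the same orbit.

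For $F\subset\Omega$, the operator

$$\partial_Ff:=\chi_F(f\circ b-f\circ e)$$

from $L_0(\nu)$ to $L_0(\Omega)$ has a range of the form $V(a)$. So its range is closed. Its null space is $L_0(\mathcal J_F)$, where $\mathcal J_F$ is the $\sigma$-algebra of sets whose characteristic functions lie in that null space.

Let $\Sigma$ be a countable union of local transversals that meets every orbit of maximal dimension. Each such orbit meets $\Sigma$ in a countable set. Call $F$ *good* if there is a $\mathcal J_F$-measurable map $\tau:\mathcal X\to\Sigma$ with $\tau(v)$ in the orbit of $v$ for a.e. $v$. The empty set is good, as local sections and foliated charts show.

We claim that the union $F$ of an increasing sequence of good sets $F_j$ is good. Fix $\varepsilon>0$. By the open mapping theorem there is $\eta>0$ with the following property: if $\partial_Ff$ is supported on a set of measure below $\eta$, then

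$$\nu\{|f-g|>1\}<\varepsilon\quad\text{for some }g\in L_0(\mathcal J_F).$$

Choose $j$ so that $F\setminus F_j$ has measure below $\eta$. Identify $\Sigma$ with a Borel subset of $[0,1]$, and apply this property to $l\tau_j$, $l=1,2,\dots$, where $\tau_j$ is the map belonging to $F_j$. Letting $l\to\infty$, we find that the largest atom of the conditional law of $\tau_j$ given $\mathcal J_F$ has mean mass at least $1-\varepsilon$.

Where this mass exceeds $1/2$, let $g$ be the location of the atom. Then $g$ is $\mathcal J_F$-measurable and $\nu\{g=\tau_j\}\ge1-2\varepsilon$. The set where $g(v)$ is defined and lies in the orbit of $v$ belongs to $\mathcal J_F$, and has measure at least $1-2\varepsilon$. Pasting these maps as $\varepsilon\to0$ proves the claim.

By exhaustion there is therefore a maximal good set $F$, with a map $\tau$. Suppose $\tau\circ b\ne\tau\circ e$ on a set of positive measure. The orbit relation on $\Sigma$ is Borel and has countable classes. By the Lusin–Novikov theorem [K95], it is a countable union of graphs of Borel maps. Hence, for one such map $g$ and some Borel set $B\subset\Sigma$, the set

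$$F':=\{\tau\circ b\in B,\ \ \tau\circ e=g\circ\tau\circ b\notin B\}$$

has positive measure. It is disjoint from $F$. Replacing $\tau$ by $g\circ\tau$ on $\tau^{-1}B$ shows that $F\cup F'$ is good, a contradiction.

Thus $\tau\circ\pi_{i_0}$ is $\mathcal F_I$-measurable and selects a point of $O_I(\omega)$ for a.e. $\omega$. It is constant almost everywhere for almost every $\mu_I^\omega$, so (4.1) holds. ■

**LEMMA 4.1.** *If all the orbits $O_I(\omega)$ are locally closed, then $I$ is tame.*

*Proof.* The saturations of the members of a countable base are open and belong to $\mathcal F_I$. Two orbits that they do not separate have the same closure. Both are then open and dense in that closure, so they coincide. Almost every $\mu_I^\omega$ is carried by the points lying in exactly the same saturations as $\omega$. ■

## 5. NONNEGATIVE BEST INTERPOLATION OF MARGINALS

We now return to (1.1), with $A$ given by (1.3) and $\mu$ $\sigma$-finite. Let $V_b(a)$ consist of the superpositions with bounded $f_i$. Then $Ax=Ax'$ if and only if $\int h(x-x')=0$ for all $h\in V_b(a)$.

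We use Komlós's theorem [K67]: a bounded sequence in $L_1$ has a subsequence whose Cesàro means converge a.e. to an integrable function.

**LEMMA 5.1.** *Let $0\le x_0\le2\bar x$, with $a_i\bar x$ and $g\bar x$ integrable and $A\bar x=Ax_0$. Suppose*

$$\int g(x-x_0)\ge0\qquad\text{whenever }0\le x\le3\bar x,\ Ax=Ax_0. \tag{5.1}$$

*If $V(a\chi_{\{\bar x>0\}})$ is closed in $L_0$, there is $h\in V(a)$ with $h\le g$ on $\{\bar x>0\}$ and $h=g$ on $\{x_0>0\}$.*

*Proof.* Write $x=u\bar x$, where $u$ ranges over the weak\* compact set $\{0\le u\le3\}$. The minimax theorem [S58] and (5.1) give

$$\int gx_0=\sup_{h\in V_b(a)}\min_{0\le x\le3\bar x}\int\big(gx-h(x-x_0)\big)=\sup_{h\in V_b(a)}\Big(\int hx_0-3\int(h-g)_+\bar x\Big).$$

Since $x_0\le2\bar x$, a maximizing sequence satisfies

$$\int(g-h_\nu)_+x_0+\int(h_\nu-g)_+\bar x\to0. \tag{5.2}$$

Moreover, $\int h_\nu\bar x=\int h_\nu x_0\to\int gx_0$. Hence $(h_\nu)$ is bounded in $L_1(\bar x\mu)$. By Komlós's theorem, the means of a subsequence converge a.e. on $\{\bar x>0\}$. By closedness the limit agrees there with some $h\in V(a)$, and (5.2) gives the stated relations. ■

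**THEOREM 5.1.** *Let $\pi_1,\dots,\pi_N$ be analytic submersions with connected fibres on a connected analytic manifold $M$, and fix $1<p<\infty$. Give $M$ a $\sigma$-finite measure equivalent to the volume, and give $\Omega=M\times\{1,\dots,m\}$ its product with counting measure. The following are equivalent.*

(i) *Every nonempty $I\subset\{1,\dots,N\}$ is tame.*

(ii) *For every $m$ and all $a_i\in L_0(\Omega)$, the space $V(a)$ is closed in measure.*

(iii) *For every $m$, all $a_i\in L_q(\Omega)$, $z\in L_p(\Omega)$ and $d\in AC$, there are measurable functions $f_i$ such that the solution of (1.1) is*

$$x_0=\Big(z+\psi\Big(\sum_{i=1}^N a_i\,f_i\circ\pi_i\Big)\Big)_+\chi_{\Omega_0},$$

*where $\Omega_0$ is the largest support of an element of $K$.*

*Proof.* The equivalence of (i) and (ii) follows from Theorem 3.1 and Propositions 4.1 and 4.2.

Assume (ii). The set $K$ is closed and convex. Taking countable convex combinations, we find $\bar x\in K$ with largest support $\Omega_0$ and with $x_0\le2\bar x$. Optimality of $x_0$ gives (5.1) for $g:=\psi^{-1}(x_0-z)\in L_q$. Take $h$ from Lemma 5.1. Where $x_0>0$ we have $x_0=z+\psi(h)$. On the rest of $\Omega_0$ we have $z+\psi(h)\le z+\psi(g)=0$. This proves (iii).

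Assume (iii), and let $h^\nu=\sum_i a_i\,f_i^\nu\circ\pi_i\to h$ a.e. Choose a strictly positive function $w$ whose products with the countably many functions

$$a_i,\qquad a_i\,f_i^\nu\circ\pi_i,\qquad\sup_\nu|h^\nu|$$

all lie in $L_q$. By truncation and dominated convergence, $wh$ belongs to the $L_q$-closure of $V_b(wa)$.

Use the weights $wa_i$. Choose a strictly positive $x_0\in L_p$, and set $d:=Ax_0$ and $z:=x_0-\psi(wh)$. Since $wh$ annihilates $\ker A$, the function $x_0$ solves (1.1). By (iii), $wh\in V(wa)$. Hence $h\in V(a)$. ■

*Remarks.* (1) To work on a measurable subdomain, set $z$ and the weights equal to zero outside it. Several weights for one map, and finitely many ordinary moments, can be added without affecting (i).

(2) Analyticity enters only through Section 4. Statements (ii) and (iii) hold for any measurable maps whose $\sigma$-algebras belong to a smoothing family.

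(3) Suppose $x\in K$ has the form (1.5), and each term $a_i\,f_i\circ\pi_i$ is integrable against every element of $K$. Then $x$ is the solution, because for $x'\in K$,

$$\int\psi^{-1}(x-z)(x'-x)\ge\int h(x'-x)=0.$$

We do not assert this converse without integrability.

**COROLLARY 5.1.** (a) *Statements* (ii) *and* (iii) *hold if $M$ and the maps in Theorem 5.1 are semialgebraic.*

(b) *Let $M$ be a connected Lie group and $\pi_i:M\to M/G_i$ the quotient maps by closed connected subgroups. Then* (ii) *and* (iii) *hold if and only if every subfamily of the $G_i$ generates a closed subgroup.*

(c) *For arbitrary analytic maps $\pi_1,\dots,\pi_N$ on $M$, every point outside a closed null set has a neighbourhood on which* (ii) *and* (iii) *hold.*

*Proof.* (a) Let $O$ be an orbit of dimension $r$. The endpoints for a complete word form a semialgebraic set of dimension $r$ that contains an open piece of $O$. Its Zariski closure also has dimension $r$, and contains $O$ by analytic continuation. The singular locus of this variety has smaller dimension, so $O$ contains a regular point of it. Near that point the two sets coincide. Local flows along the fibres preserve $O$ and move this point to any other point of $O$. So $O$ is locally closed, and Lemma 4.1 applies.

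(b) The orbits are the cosets of the generated subgroup $G_I$. If it is closed, apply Lemma 4.1. Otherwise, continuity of translations in measure shows that every set in $\mathcal F_I$ is invariant under $\overline{G_I}$. The conditional measures are then equivalent to Haar measure on the cosets of $\overline{G_I}$. Since $\dim G_I<\dim\overline{G_I}$, they give each orbit measure zero.

(c) Outside a closed null set, the ranks of the $d\pi_i$ and the dimensions of the spans of brackets are locally constant. On a small coordinate ball about such a point, each $\pi_i$ is a submersion onto its image. Its fibres in the ball are connected, because the squared distance to the centre is strictly convex in a graph parametrization of each fibre. By Frobenius's theorem, the orbits in the ball are open subsets of the level sets of a submersion. Apply Lemma 4.1. ■

**COROLLARY 5.2.** *Assume* (i) *of Theorem 5.1.*

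(a) *For all measurable weights and $1\le r\le\infty$, every function in $L_r(\Omega)$ has a best approximation from $V(a)\cap L_r(\Omega)$.*

(b) *Let $\mu$ be finite and the weights bounded. If $x_0$ minimizes $\int(x\log x-x)$ subject to $x\ge0$ and $Ax=d$, with finite value, then $x_0=e^h$ on $\{x_0>0\}$ for some $h\in V(a)$.*

*Proof.* For (a), a minimizing sequence is bounded in $L_1$ of a suitable equivalent measure. Apply Komlós's theorem, (ii) and Fatou's lemma. For (b), differentiation along segments gives (5.1) with $\bar x=x_0$ and $g=\log x_0$ on $\{x_0>0\}$. Apply Lemma 5.1. ■

**EXAMPLE 1.** On $M=SO(3)$, let $\pi_i(g):=gu_i$ for unit vectors $u_1,\dots,u_N$. The joint law of any two of these maps is singular with respect to the product of their laws, since $gu_i\cdot gu_j$ is constant. The stabilizers are circles, and two distinct ones generate $SO(3)$. By Corollary 5.1(b), for any feasible marginals the nonnegative function of least $L_p$ norm is

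$$x_0(g)=\Big(\sum_{i=1}^N f_i(gu_i)\Big)_+^{1/(p-1)}\chi_{\Omega_0}(g).$$

**EXAMPLE 2.** On $M=\mathbb R\times\mathbb T^2$, take the closed subgroups $G_1:=\{(t,0,0)\}$ and $G_2:=\{(t,t,\theta t)\}$, $t\in\mathbb R$. They generate a closed subgroup exactly when $\theta$ is rational. So (1.5) always holds for rational $\theta$. For irrational $\theta$ it fails for some scalar weights, target and data, although it holds on all sufficiently small coordinate balls.

**EXAMPLE 3.** The functions $f_i$ need not be integrable, even when the solution is bounded. Choose disjoint intervals $I_j\subset(0,1)$ with $\sum_j j|I_j|^2=\infty$. This is possible with lengths that are not monotone. On the unit square, take the two coordinate maps, $p=2$, $z=0$ and $a_1=a_2=\chi_D$, where

$$D:=\bigcup_j(I_j\times I_j)\cup(I_j\times I_{j+1}).$$

Let $x_0$ equal $1$ on each $I_j\times I_j$, $2$ on each $I_j\times I_{j+1}$, and $0$ elsewhere, and put $d:=Ax_0$. The marginals determine the masses of these rectangles recursively, so $x_0$ solves (1.1) by Jensen's inequality. The identity $f_1(s)+f_2(t)=x_0(s,t)$ on $D$ forces $f_2=j+\text{const}$ on $I_j$. Hence $f_2$ is not integrable over $D$.
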